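# THE ORDER OF CONVERGENCE OF SPLINE DYNAMIC PROGRAMMING FOR PIECEWISE DETERMINISTIC MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled piecewise deterministic Markov process can be treated as a decision process whose decisions are trajectory segments. We determine how much is lost when the segments must be polynomials. The setting is a discounted problem without boundary, in which the velocity is chosen freely at a uniformly convex cost, and the cost, jump rate, and jump maps are smooth in the state. Quadratic segments of length $T$ give a uniform error $O(T^{8/3})$, and $O(T^3)$ in dimension one. With $n$ pieces per unit time, the error is $O(n^{-3})$ for graded knots and $O(n^{-4})$ for knots chosen by the controller. Examples with infinitely differentiable data, on countably many copies of $\mathbb R^d$, show that no fixed degree improves any of these exponents. Without jumps, degree $k$ would give order $2k$. The upper bounds follow from a regularity theorem for optimal trajectories.

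**Key words.** piecewise deterministic Markov process, dynamic programming, splines, order barrier, semiconcavity

**AMS subject classifications.** 93E20, 49M25, 49N60, 41A15

## 1. Introduction.

This paper concerns the accuracy with which a piecewise deterministic Markov process (PDP) can be controlled by polynomial trajectories. A PDP follows a continuous path until a jump occurs, at a state dependent rate $\lambda$, and then restarts from a state drawn from a kernel $q_o$. The standard reference is Davis [5].

Almudevar [1] proposed that the controller select, at each stage, a whole trajectory segment of duration $T$ from a compact set $A$. The least expected cost $J_A$ is then the fixed point of a discrete time operator. Computation requires a finite dimensional $A$. Section 5 of [1] suggests splines, observes that some smoothness of optimal trajectories would have to be established, and also suggests letting the controller choose the segment lengths. We ask what accuracy these proposals can deliver. How close is $J_A$ to the unrestricted value function $J^*$, and what is gained by raising the degree?

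Error estimates for controlled PDPs have been given by Camilli [3], for a discretization of the Bellman equation, and by de Saporta and Dufour [6], for a quantization method in impulse control. Zhong and Ouyang [11] find the first order cost of holding an action fixed in a finite state jump process. Higher orders are known in deterministic problems. Falcone and Ferretti [9] construct high order dynamic programming schemes, and Hall and Leok [10] analyze polynomial approximation of smooth Lagrangian trajectories. Dontchev, Hager, and Veliov [8] obtain second order convergence of controls, assuming coercivity and an optimal control whose derivative has bounded variation. We know of no earlier determination of the order for spline control of a PDP.

We consider discounted problems in dimension $d$ with no boundary, free choice of velocity, a cost uniformly convex in the velocity, and data smooth in the state. The jump distribution need not have a density. In the absence of jumps, segments of degree $k$ give order $2k$. With jumps there is a barrier. For $n$ pieces per unit time and any fixed degree $k\ge2$, the worst case uniform error is of exact order $n^{-s}$, with $s$ as follows.

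| Knots | $d=1$ | $d\ge2$ |
|---|---|---|
| equally spaced | $3$ | $8/3$ |
| best choice fixed in advance | $3$ | $3$ |
| chosen by the controller | $4$ | $4$ |

Quadratics attain every entry. The barrier arises because $J^*$ has corners even when the data are smooth. Jumps carry those corners into the effective running cost, where optimal trajectories must cross them. We show that the acceleration of an optimal trajectory nevertheless has variation $O(a^{-1/2})$ between times $a$ and $2$ after a jump. No uniqueness or nondegeneracy of the optimum is assumed. When $d\ge2$ the singularity at $a=0$ cannot be removed, and it produces the exponent $8/3$.

Section 2 defines the model and the action spaces. Section 3 proves the regularity theorem, and section 4 derives the error bounds. Section 5 constructs examples that attain them. Section 6 discusses the scope of the results.

## 2. Spline action spaces.

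The state space $E$ is a finite or countable disjoint union of copies of $\mathbb R^d$, called *modes*. The mode changes only at jumps and is suppressed in the notation. Derivatives, Lipschitz constants, and convexity refer to a single mode, and all bounds are uniform over modes. Costs are discounted at rate $\eta>0$. We assume the following.

(A.1) The cost rate $L(x,v)$ at state $x$ and velocity $v$ is $C^3$, with $L_{vv}\ge c_0\,\mathrm{Id}$ for some $c_0>0$. For each $R$, $L$ and its derivatives up to order three are bounded on $E\times\{|v|\le R\}$.

(A.2) The jump rate satisfies $0\le\lambda\le M_\lambda$ and is $C^2$ with bounded first and second derivatives.

(A.3) The kernel $q_o(\cdot\mid x)$ is the law of $\psi(x,\xi)$, where $\xi$ is uniform on $[0,1]$ and $\psi$ is Borel. The maps $\psi(\cdot,\xi)$ are $C^2$, with first and second derivatives bounded uniformly in $\xi$.

The model is called *smooth* if these derivative bounds hold at every order. By (A.1), $L\ge c_0|v|^2/4-C$, so costs can be made nonnegative by adding a constant. The letters $C$ and $c$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the supremum norm.

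An *arc* is a locally absolutely continuous map $\gamma:[0,\infty)\to E$. For bounded Borel $J$ put $QJ(x)=\int J\,dq_o(\cdot\mid x)$ and

$$
\beta_\gamma(t)=\exp\Big(-\int_0^t(\eta+\lambda(\gamma))\,ds\Big),\qquad
I(\gamma,J)=\int_0^\infty\beta_\gamma\,[L(\gamma,\dot\gamma)+(\lambda QJ)(\gamma)]\,dt .
$$

This is the expected cost of following $\gamma$ until the first jump and then paying $J$. Let $SJ(x)$ be its infimum over arcs from $x$. For every $b>0$,

$$
SJ(x)=\inf_{\gamma(0)=x}\Big\{\int_0^b\beta_\gamma\,[L+\lambda QJ]\,dt+\beta_\gamma(b)\,SJ(\gamma(b))\Big\}.\tag{2.1}
$$

Comparison with arcs at rest, and with straight lines of unit speed, shows that $SJ$ is bounded and Lipschitz, with bounds depending on $J$ only through $\|J\|$. Since $\int\beta_\gamma\lambda\,dt\le M_\lambda/(M_\lambda+\eta)$, the operator $S$ is a monotone contraction with this modulus. Its fixed point is the value function $J^*$ (compare [5]). Define the *regret* of an arc by

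$$
\Delta(\gamma)=I(\gamma,J^*)-J^*(\gamma(0))\ge0,
$$

and call $\gamma$ *optimal* if $\Delta(\gamma)=0$. Every tail of an optimal arc is optimal.

Fix a degree $k\ge1$ and a speed bound $M$. Let $\pi$ be a finite partition of $[0,T]$, where $T\le1$, and let $|\pi|$ be the length of its longest cell. Let $A(\pi)$ consist of the $M$-Lipschitz maps $\alpha:[0,T]\to\mathbb R^d$ with $\alpha(0)=0$ that are polynomials of degree at most $k$ on each cell. We use three action spaces, all compact under uniform convergence:

- $A_T$ is $A(\pi)$ for the single cell $[0,T]$.
- $A_n^{\rm gr}$ is $A(\pi)$ for $T=1$ and the knots $(j/n)^2$, $0\le j\le n$.
- $A_n^{\rm fr}$ is the union of the $A(\pi)$ over partitions of $[0,1]$ into at most $n$ cells.

As in [1], a new segment is selected when the current one ends or a jump occurs. The value $J_A$ is the unique bounded continuous solution of

$$
J_A(x)=\min_{\gamma\in x+A}\Big\{\int_0^T\beta_\gamma\,[L+\lambda QJ_A]\,dt+\beta_\gamma(T)J_A(\gamma(T))\Big\}.\tag{2.2}
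$$

An *$A$-arc* is an infinite concatenation of segments from $A$. Let $\Delta(A)=\sup_x\inf_\gamma\Delta(\gamma)$, where the infimum is over $A$-arcs from $x$.

**LEMMA 2.1.** *Under (A.1)–(A.3), $J_A\ge J^*$ and*
$$
\Delta(A)\le\|J_A-J^*\|\le(1+M_\lambda/\eta)\,\Delta(A).
$$

*Proof.* Define $S_A$ in the same way as $S$, using only $A$-arcs. Repeated substitution in the last term of (2.2) gives $J_A=S_AJ_A\ge SJ_A$. Iterating $S$ gives $J_A\ge J^*$, and hence $J_A\ge S_AJ^*$. This proves the lower bound. The upper bound follows from
$$
\|J_A-J^*\|\le\|S_AJ_A-S_AJ^*\|+\Delta(A)\le\frac{M_\lambda}{M_\lambda+\eta}\|J_A-J^*\|+\Delta(A).\qquad\square
$$

## 3. Smoothness of optimal trajectories.

A function $W$ is *$K$-semiconcave* if $K|x|^2/2-W(x)$ is convex. For continuous $W$ this is equivalent to $W(x+h)+W(x-h)-2W(x)\le K|h|^2$ for all $x,h$. It is also equivalent to the existence at each $x$ of a *supergradient* $g$ satisfying
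$$
W(x+h)\le W(x)+g\cdot h+K|h|^2/2\quad\text{for all }h
$$
(see Cannarsa and Sinestrari [4]).

Let $W$ be bounded, Lipschitz, and $K$-semiconcave. For $0<b\le3$ and a number $Y_b$, set
$$
F(\gamma)=\int_0^b\beta_\gamma\,[L(\gamma,\dot\gamma)+W(\gamma)]\,dt+\beta_\gamma(b)Y_b .
$$
Given $\gamma$, let $g(t)$ be the supergradient of least norm at $\gamma(t)$. Define $Y$ and $D_t$ by
$$
\beta_\gamma(t)Y(t)=\int_t^b\beta_\gamma\,[L+W]\,ds+\beta_\gamma(b)Y_b,
$$
$$
D_t(h)=W(\gamma(t))+g(t)\cdot h+K|h|^2/2-W(\gamma(t)+h)\ge0 .
$$

**LEMMA 3.1.** *Assume (A.1) and (A.2). If $\gamma$ and $\zeta$ are Lipschitz on $[0,b]$ and $\zeta(b)=0$, then*
$$
F(\gamma+\zeta)-F(\gamma)=F'(\zeta)+\int_0^b\beta_\gamma\Big[\frac K2|\zeta|^2-D_t(\zeta(t))\Big]dt+O\Big(\int_0^b|\dot\zeta|^2dt\Big),\tag{3.1}
$$
*where*
$$
F'(\zeta)=\int_0^b\beta_\gamma\,[L_v\cdot\dot\zeta+(L_x+g-Y\nabla\lambda)\cdot\zeta]\,dt .
$$
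*The implied constant depends on the model and on bounds for $|Y_b|$, $\|W\|$, and the Lipschitz constants of $W,\gamma,\zeta$. It does not depend on $K$ or $b$.*

*Proof.* We have $\|\zeta\|^2\le3\int|\dot\zeta|^2$ and
$$
\beta_{\gamma+\zeta}(t)-\beta_\gamma(t)=-\beta_\gamma(t)\int_0^t\nabla\lambda(\gamma)\cdot\zeta\,ds+O(\|\zeta\|^2).
$$
By Fubini's theorem, changing only the discount factor contributes $-\int\beta_\gamma Y\nabla\lambda\cdot\zeta+O(\|\zeta\|^2)$. Changing only $L+W$ contributes the other explicit terms, by Taylor's theorem for $L$ and the definition of $D_t$. The product of the two changes is $O(\|\zeta\|(|\zeta|+|\dot\zeta|))$, by the Lipschitz bounds alone, and its integral belongs to the remainder. $\square$

The next lemma uses the usual perturbation of the initial point [4]. Making the perturbation over a short time avoids any assumption that $\eta$ is large.

**LEMMA 3.2.** *Under (A.1)–(A.3), $J^*$ and $\lambda QJ^*$ are bounded, Lipschitz, and semiconcave. An optimal arc exists from every state, and optimal arcs have uniformly bounded speed.*

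*Proof.* Let $J$ be bounded and Lipschitz. A minimizing sequence for $SJ(x)$ has derivatives bounded in $L^2$ on each finite interval. Weak compactness and convexity of $L$ in $v$ give a minimizer $\gamma$, since the cost after time $t$ is at least $-Ce^{-\eta t}$. Equality holds in (2.1) along each tail of $\gamma$. As $SJ$ is bounded and Lipschitz, for $\delta\le1$ we obtain
$$
\int_t^{t+\delta}|\dot\gamma|^2\le C\delta+C\int_t^{t+\delta}|\dot\gamma| .
$$
Thus $|\dot\gamma|\le R$ almost everywhere, where $R$ depends on $J$ only through a bound for $\|J\|$.

Let $J_0=0$ and $J_{m+1}=SJ_m$. These functions are uniformly bounded and uniformly Lipschitz, and so are the functions $\lambda QJ_m$. Suppose $J_m$ is $K_m$-semiconcave. Insert the Taylor expansion of $\psi$ in the supergradient inequality, integrate over $\xi$, and multiply by $\lambda\ge0$. This shows that $\lambda QJ_m$ is $C(1+K_m)$-semiconcave.

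For $|h|\le b\le1$, apply (3.1) to a minimizer for $SJ_m(x)$, with $W=\lambda QJ_m$, $Y_b=J_{m+1}(\gamma(b))$, and $\zeta(t)=\pm(1-t/b)h$. Adding the two expansions and using (2.1) gives
$$
J_{m+1}(x+h)+J_{m+1}(x-h)-2J_{m+1}(x)\le\big(C(1+K_m)b+C/b\big)|h|^2 .
$$
For $|h|>b$ the same inequality follows from the Lipschitz bound. Choose $b$ with $Cb\le1/2$. We may then take $K_{m+1}=K_m/2+C'$, so the constants remain bounded. Semiconcavity passes to the uniform limit $J^*$, and then to $\lambda QJ^*$. $\square$

From now on $W=\lambda QJ^*$. Variation and oscillation are understood up to null sets.

**THEOREM 3.3.** *Under (A.1)–(A.3) there is a constant $C$ such that every optimal arc has a Lipschitz derivative, $|\ddot\gamma|\le C$ almost everywhere, and*
$$
\operatorname{Var}(\ddot\gamma;(a,2))\le Ca^{-1/2},\qquad0<a\le1 .\tag{3.2}
$$
*If $d=1$, then $\operatorname{Var}(\ddot\gamma;(0,2))\le C$.*

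*Proof.* Take $Y_b=J^*(\gamma(b))$, so that $Y(t)=J^*(\gamma(t))$. If $\zeta$ vanishes at $0$ and $b$, then $F(\gamma+\zeta)\ge F(\gamma)$. Applying (3.1) to small positive and negative multiples of $\zeta$ shows that $F'(\zeta)=0$. For such $\zeta$, subject to a fixed bound on $|\dot\zeta|$, (3.1) now yields
$$
F(\gamma+\zeta)-F(\gamma)\le C\int_0^b|\dot\zeta|^2dt,\qquad\int_0^bD_t(\zeta(t))\,dt\le C\int_0^b|\dot\zeta|^2dt .\tag{3.3}
$$

Since $F'=0$, the function $\beta_\gamma L_v(\gamma,\dot\gamma)$ has the bounded weak derivative $\beta_\gamma(L_x+g-Y\nabla\lambda)$. Uniform convexity implies that $\dot\gamma$ is Lipschitz, and
$$
\ddot\gamma=L_{vv}^{-1}\big[(\eta+\lambda)L_v+L_x-L_{vx}\dot\gamma-Y\nabla\lambda+g\big].\tag{3.4}
$$
This applies to every tail, so $\ddot\gamma$ is uniformly bounded. Apart from $g$, all factors on the right are bounded Lipschitz functions of time. It therefore suffices to estimate the variation of
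$$
p(t)=K(\gamma(t)-\gamma(0))-g(t).
$$
This function is bounded on $[0,3]$. It is a subgradient at $\gamma(t)$ of the convex function $U(x)=K|x-\gamma(0)|^2/2-W(x)$, and
$$
D_t(h)=U(\gamma(t)+h)-U(\gamma(t))-p(t)\cdot h .
$$

We combine two estimates. The first comes from optimality. Let $\varphi$ rise linearly from $0$ to $1$ on $[0,a]$, equal $1$ on $[a,2]$, and fall linearly to $0$ on $[2,3]$. Taking $\zeta=\varphi h$ in (3.3) gives
$$
\int_a^2D_t(h)\,dt\le C|h|^2/a,\qquad|h|\le a .\tag{3.5}
$$

The second concerns the direction of motion and is uniform in $a$. For $0<\delta\le\sqrt a$ put $m(t)=\gamma(t+\delta)-\gamma(t)$. Then $|m(t)|\le C\delta$ and $|m(t)-m(t-\delta)|\le C\delta^2$. A change of variable gives
$$
\begin{aligned}
\int_a^2(p(t+\delta)-p(t))\cdot m(t)\,dt
={}&\int_{a+\delta}^2p(t)\cdot(m(t-\delta)-m(t))\,dt\\
&+\int_2^{2+\delta}p(t)\cdot m(t-\delta)\,dt-\int_a^{a+\delta}p(t)\cdot m(t)\,dt\le C\delta^2 .
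\end{aligned}\tag{3.6}
$$

The subgradient inequalities at $\gamma(t+\delta)$ and $\gamma(t)$ imply
$$
U(\gamma(t)+h)\ge U(\gamma(t))+p(t)\cdot m(t)+p(t+\delta)\cdot(h-m(t)),
$$
that is,
$$
(p(t+\delta)-p(t))\cdot h\le D_t(h)+(p(t+\delta)-p(t))\cdot m(t).
$$
Both terms on the right are nonnegative. Use $h=\pm\delta\sqrt a\,e_i$ for each coordinate vector $e_i$, and integrate. By (3.5) and (3.6),
$$
\int_a^2|p(t+\delta)-p(t)|\,dt\le C\delta\,a^{-1/2}.
$$
Dividing by $\delta$ and letting $\delta\to0$ proves (3.2).

Finally let $d=1$. If $\gamma(t_1)=\gamma(t_2)$ with $0<t_1<t_2$, deleting the intervening loop leaves an optimal arc. That arc is $C^1$, so $\dot\gamma(t_1)=\dot\gamma(t_2)$.

It follows that $\gamma$ is monotone. Otherwise there are $s_1<s_2<s_3$ with, say, $\gamma(s_2)>\max\{\gamma(s_1),\gamma(s_3)\}$. Some $t_1\in(s_1,s_2)$ then has $\gamma(t_1)>\gamma(s_3)$ and $\dot\gamma(t_1)>0$. At the first return $t_2$ to this level we have $\dot\gamma(t_2)\le0$, a contradiction. Since $p(t)$ is a nondecreasing function of $\gamma(t)$, it is monotone and bounded on $(0,2)$. $\square$

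## 4. Error bounds.

We now interpolate optimal arcs. The free knots are placed by the classical method of equidistributing variation (see DeVore [7]).

**THEOREM 4.1.** *Assume (A.1)–(A.3). There are constants $M_0$ and $C$, depending only on the model and $k$, such that the following hold for $M\ge M_0$, $T\le1$, and $n\ge1$.*

(i) *If $k=1$, then $\|J_{A_T}-J^*\|\le CT^2$.*

(ii) *If $k\ge2$, then $\|J_{A_T}-J^*\|\le CT^{8/3}$. If also $d=1$, the bound is $CT^3$.*

(iii) *If $k\ge2$, then $\|J_{A_n^{\rm gr}}-J^*\|\le Cn^{-3}$.*

(iv) *If $k\ge2$, then $\|J_{A_n^{\rm fr}}-J^*\|\le Cn^{-4}$.*

(v) *Suppose the model is smooth, and either $\lambda\equiv0$ or each jump adds an independent displacement with a fixed, smooth, compactly supported density. Then $\|J_{A_T}-J^*\|\le CT^{2k}$.*

*Proof.* By Lemma 2.1 it suffices to bound $\Delta(A)$. Let $\gamma$ be optimal, and let $\gamma+\zeta$ agree with $\gamma$ at knots $0=t_0<t_1<\cdots$, where $t_j\to\infty$ and $h_j=t_{j+1}-t_j\le1$. Let $F_j$ be the functional $F$ for the $j$th cell, with terminal value $J^*(\gamma(t_{j+1}))$. Then $F_j(\gamma)=J^*(\gamma(t_j))$. Provided $|\dot\zeta|\le C$, telescoping and (3.3) give
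$$
\Delta(\gamma+\zeta)=\sum_j\beta_{\gamma+\zeta}(t_j)\,[F_j(\gamma+\zeta)-F_j(\gamma)]
\le C\sum_je^{-\eta t_j}\int_{t_j}^{t_{j+1}}|\dot\zeta|^2dt .\tag{4.1}
$$
Linear interpolation has $|\dot\zeta|\le Ch_j$, which proves (i).

For $k\ge2$, use the quadratic interpolant whose acceleration on each cell is the mean of $\ddot\gamma$ there. Let $\omega_j\le C$ be the oscillation of $\ddot\gamma$ on the open cell. There $|\ddot\zeta|\le\omega_j$ and $\dot\zeta$ has mean zero, so $|\dot\zeta|\le h_j\omega_j$. In particular the interpolant has speed at most a constant $M_0$.

Because of the discount in (4.1), it suffices to bound $\sum h_j^3\omega_j^2$ over the cells starting in each unit interval $[m,m+1)$. The tail from time $m$ is optimal, so we write the estimates for $m=0$.

For (ii), put $a=T^{2/3}$. At most $2a/T$ cells start before $a$. The oscillations on the other cells sum to at most $Ca^{-1/2}$, by (3.2). Hence
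$$
\sum h_j^3\omega_j^2\le C(aT^2+a^{-1/2}T^3)\le CT^{8/3}.
$$
If $d=1$, then $\sum\omega_j\le C$ and the sum is at most $CT^3$.

For (iii), the first cell contributes at most $Cn^{-6}$. The cells starting in $[a,2a)$ have length at most $C\sqrt a/n$, so together they contribute at most $Can^{-3}$. Now sum over $a=2^{-i}$, $i\ge1$.

For (iv), put $i_0=\lceil2\log_2n\rceil$ and $n_i=\lceil2^{-i/4}n\rceil$. For $0\le i<i_0$, divide $[2^{-i-1},2^{-i}]$ at $n_i$ equal increments of time and at $n_i$ equal increments of the variation of $\ddot\gamma$. This gives at most $2n_i$ cells, each with $h_j\le2^{-i}/n_i$ and $\omega_j\le C2^{i/2}/n_i$. They contribute at most
$$
C2^{-2i}n_i^{-4}\le C2^{-i}n^{-4}.
$$
The remaining cell $[0,2^{-i_0}]$ contributes at most $Cn^{-6}$. There are $O(n)$ cells in all, so replacing $n$ by a fixed fraction of itself proves (iv).

In case (v), $W$ has bounded derivatives of all orders. Equation (3.4) and $\dot Y=(\eta+\lambda)Y-L-W$ form a smooth differential system, so $\gamma^{(k+1)}$ is bounded. Interpolation at $k+1$ equally spaced points of each cell gives $|\dot\zeta|\le CT^k$, and (4.1) applies. $\square$

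## 5. Examples attaining the bounds.

**THEOREM 5.1.** *For each $d$ there is a smooth model, with countably many modes, having the following property. For every $k\ge1$ and $M\ge1$ there is $c>0$ such that*

(i) *$\|J_{A(\pi)}-J^*\|\ge c|\pi|^3$ for every partition $\pi$;*

(ii) *$\|J_{A_n^{\rm fr}}-J^*\|\ge cn^{-4}$ for all large $n$;*

(iii) *if $d\ge2$, then $\|J_{A_T}-J^*\|\ge cT^{8/3}$ for all small $T$.*

Part (i) gives $cT^3$ for $A_T$, and $cn^{-3}$ for every fixed partition of $[0,1]$ into $n$ cells.

We construct examples for (i) and (ii) with $d=1$, and for (iii) with $d=2$. Further coordinates can be added by charging half their squared speed and otherwise ignoring them, which changes neither $J^*$ nor $J_A$. The model of the theorem is the disjoint union of the examples. By Lemma 2.1, it suffices in each case to find a state from which every $A$-arc has large regret.

Take $\eta=1$. Fix a smooth nonincreasing function $\Phi$ on $[-1,\infty)$ that equals $-(r+1)^2/2$ on $[-1,1]$ and is constant on $[2,\infty)$. The function $G=\Phi+(\Phi')^2/2$ vanishes on $[-1,1]$ and is constant on $[2,\infty)$.

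**LEMMA 5.2.** *Let $\rho:\mathbb R^d\to[-1,\infty)$ be $1$-Lipschitz. Suppose that from each point there is a ray along which $\rho$ increases at unit rate. Then for $\kappa>0$,*
$$
\inf_{\gamma(0)=x}\int_0^\infty e^{-\kappa t}\big[|\dot\gamma|^2/2+\kappa^2G(\rho(\gamma))\big]dt=\kappa\Phi(\rho(x)).
$$

*Proof.* Put $r=\rho(\gamma)$, so that $|\dot r|\le|\dot\gamma|$. Adding the derivative of $\kappa e^{-\kappa t}\Phi(r)$ to the integrand gives at least $e^{-\kappa t}(\dot r+\kappa\Phi'(r))^2/2\ge0$. The sum is zero for motion along the ray with $\dot r=-\kappa\Phi'(r)$. $\square$

A *ridge mode* of weight $B>0$ has $\lambda=0$ and the smooth cost $L=B(|v|^2/2+G(|x_1|))$. By Lemma 5.2 its value function is $B\Phi(|x_1|)$, which has a corner:
$$
J^*(x)=-B\big(1/2+|x_1|+x_1^2/2\big),\qquad|x_1|\le1 .\tag{5.1}
$$

A *source mode* has $L=|v-e_1|^2/2$ and a constant jump rate $\lambda_0\le1$. Put $\kappa=1+\lambda_0$. In every source mode below, $W$ has Lipschitz constant at most $w_0=2\lambda_0\|\Phi'\|$. We fix $\lambda_0>0$, depending only on $\Phi$, so small that $w_0\le10^{-5}$ and (5.3) below holds. Since the jump rate is constant, changes made to an arc on disjoint time intervals have additive effects on its cost.

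**LEMMA 5.3.** *For each Lipschitz arc $\gamma$ in a source mode there is an arc $\hat\gamma$ from the same state, with velocity within $1/2$ of $e_1$, such that*
$$
\Delta(\hat\gamma)\le\Delta(\gamma),\qquad|\gamma(t)-\hat\gamma(t)|\le8e^{\kappa t}\Delta(\gamma).
$$
*In particular, $|\gamma-\hat\gamma|\le60\Delta(\gamma)$ on $[0,1]$.*

*Proof.* Replace $\dot\gamma$ by $e_1$ on the set of times where $|\dot\gamma-e_1|>1/2$. Let $X$ be the integral of $e^{-\kappa t}|\dot\gamma-e_1|$ over this set. The cost from $L$ falls by at least $X/4$, and the cost from $W$ rises by at most $w_0X/\kappa\le X/8$. Thus $X\le8(\Delta(\gamma)-\Delta(\hat\gamma))$. Finally, $|\gamma(t)-\hat\gamma(t)|\le e^{\kappa t}X$. $\square$

**The example in dimension one.** For $N\ge1$ let $z_j=j/(4N)$, $1\le j\le N$. In the $N$th source mode, a jump takes $x$ to $x-z_j$ in a ridge mode of weight $1$, with $j$ chosen uniformly. Thus
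$$
W(x)=\frac{\lambda_0}N\sum_j\Phi(|x-z_j|).
$$
On $[-3/4,1]$ this is a concave quadratic minus $(\lambda_0/N)\sum_j|x-z_j|$.

**LEMMA 5.4.** *There are $h_0,c>0$, depending only on $k$, with the following property. In the $N$th source mode, let $0<h\le\min\{h_0,1/(16N)\}$, let $\Delta(\gamma)\le h^2$, and let $\hat\gamma(t_0)=z_j$. Suppose that $\gamma$ is a polynomial of degree at most $k$ on $H=[t_0-h,t_0+h]\subset[0,1]$. Then a change of $\gamma$ inside $H$ lowers its cost by at least $ch^3/N^2$.*

*Proof.* For small $h_0$, Lemma 5.3 gives $|\gamma-z_j|\le2h$ on $H$. The signs of $\gamma-z_i$ for $i\ne j$ are therefore constant there. The sign of $\gamma-z_j$ is that of $t-t_0$ whenever $|t-t_0|>120h^2$.

Choose $\varphi\in C_c^\infty(-1,1)$ orthogonal to polynomials of degree at most $k$, with $\int\varphi(r)\operatorname{sgn}(r)\,dr=1$. For small $\mu>0$ put
$$
\zeta(t)=\mu h^2e^{\kappa t}\varphi((t-t_0)/h).
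$$
By concavity of $W$ and integration by parts, adding $\zeta$ changes the cost by at most
$$
\int_He^{-\kappa t}\big[(W'(\gamma)-\ddot\gamma+\kappa(\dot\gamma-1))\zeta+\dot\zeta^2/2\big]dt .
$$
The coefficient of $\zeta$ in the brackets is a polynomial of degree at most $k$ minus $(\lambda_0/N)\operatorname{sgn}(\gamma-z_j)$. The integral is consequently at most
$$
-\mu(\lambda_0/N)h^3(1-Ch)+C\mu^2h^3 .
$$
Take $h_0$ small and $\mu$ a small multiple of $1/N$. $\square$

*Proof of Theorem 5.1*(i). Take $N=1$. We first show that the time at which a nearly optimal arc crosses $z_1$ can be prescribed.

Let $\gamma^*$ be optimal from $x<z_1$. By Lemma 5.3 its velocity lies in $[1/2,3/2]$. Let $\gamma^*+\zeta$ be another arc from $x$ with velocity in this range, and put $Z^2=\int_0^\infty e^{-\kappa t}\dot\zeta^2dt$. The Cauchy–Schwarz inequality and integration by parts give
$$
e^{-\kappa t}\zeta(t)^2\le Z^2,\qquad\int_0^\infty e^{-\kappa t}\zeta^2dt\le4Z^2 .\tag{5.2}
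$$

Since $\gamma^*$ meets $z_1$ only once, the first variation of the cost exists, and it vanishes by optimality. Write $W=\lambda_0(\Psi-|\cdot-z_1|)$, where $\Psi''$ is bounded. The remainder after linearizing $|\cdot-z_1|$ is supported between the two crossing times. If $t_*$ is the earlier of these, that interval has length at most $2|\zeta(t_*)|$, and the remainder is at most three times its length. By (5.2),
$$
\Delta(\gamma^*+\zeta)\ge\big(1/2-\lambda_0(2\|\Psi''\|+12)\big)Z^2\ge Z^2/4 .\tag{5.3}
$$

An optimal arc from $x'$, translated to start at $x$, has regret at most $2w_0|x-x'|$. Hence (5.2) and (5.3) show that the optimal arc is unique and that its crossing time depends continuously on $x$. That time lies between $2(z_1-x)/3$ and $2(z_1-x)$, so it takes every positive value. Choose $x$ so that it is the midpoint of a longest cell of $\pi$.

Put $h=\min\{h_0,1/16,|\pi|/4\}$, and let $\gamma$ be an $A(\pi)$-arc from $x$. We may assume $\Delta(\gamma)\le h^2/121$. By (5.2) and (5.3), $\hat\gamma$ crosses $z_1$ within $11\sqrt{\Delta(\gamma)}\le h$ of the midpoint. Lemma 5.4 then gives $\Delta(\gamma)\ge ch^3\ge c'|\pi|^3$. $\square$

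*Proof of Theorem 5.1*(ii). Take $N=2n$ and $h=1/(16N)$. Let $\gamma$ be an $A_n^{\rm fr}$-arc from $0$. Again we may assume $\Delta(\gamma)\le h^2$. The $N$ crossing times of $\hat\gamma$ lie in $[1/(6N),1/2]$ and are at least $1/(6N)$ apart. Their $h$-neighborhoods are disjoint, and at least $n$ of them contain no knot. Applying Lemma 5.4 to each gives $\Delta(\gamma)\ge cnh^3/N^2\ge c'n^{-4}$. $\square$

**The example in dimension two.** Here the aim is to make every good trajectory cross about $\tau^{-1/2}$ corners of fixed strength during a time $\tau$. The corners are those of the distance to a slightly rippled circle, near its center.

Let $\tau$ range over all sufficiently small powers of $1/2$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1/3,1/3]$ and supported in $[-1/2,1/2]$. Put
$$
u(p)=\frac{\tau^2}{100}\chi(p)\sin\frac p{\sqrt\tau},\qquad
\varepsilon(\theta)=\frac\tau2\cos^2\theta-\operatorname{sgn}(\sin\theta)\,u(\cos\theta).
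$$
For $x=(s,y)$ define
$$
\rho(x)=\max_\theta\,[s\cos\theta+y\sin\theta-\varepsilon(\theta)]
=\max_{|p|\le1}\Big[sp-\frac{\tau p^2}2+\big|y\sqrt{1-p^2}+u(p)\big|\Big].\tag{5.4}
$$
Then $|\rho(x)-|x||\le\tau$. The function $\rho$ satisfies the hypotheses of Lemma 5.2, with the ray in the direction of any maximizing $\theta$.

**LEMMA 5.5.** *For each such $\tau$ there is a mode, jumping only into a ridge mode, whose value function is $2\Phi(\rho)$. The bounds in (A.1)–(A.3) hold at every order, uniformly in $\tau$.*

*Proof.* The function $\varepsilon$ is smooth, has $C^2$ norm $O(\tau)$, and has $C^4$ norm bounded independently of $\tau$. Let $1/2\le|x|\le4$. Any maximizing $\theta$ in (5.4) satisfies $s\cos\theta+y\sin\theta\ge|x|-2\tau$. On this arc of angles the second derivative of the maximand is at most $-1/4$. The maximizer is therefore unique, and the implicit function theorem bounds its derivatives up to order three.

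Since $\nabla\rho=(\cos\theta,\sin\theta)$, the $C^4$ norm of $\rho$ on this annulus is uniformly bounded. Hence $f=4G(\rho)$ has uniformly bounded $C^4$ norm on $\mathbb R^2$. It vanishes for $|x|\le3/4$ and is constant for $|x|\ge3$.

Its higher derivatives need not be bounded uniformly in $\tau$, so we generate $f$ by jumps. We use a representation by hinge functions, as in Breiman [2]. By Plancherel's theorem and the Cauchy–Schwarz inequality in two dimensions,
$$
f(x)=\text{const}+\int\cos(\omega\cdot x+\phi(\omega))\,m(d\omega),\qquad\int(1+|\omega|^2)\,m(d\omega)\le C,
$$
for a positive measure $m$. For $|r|\le4$, differentiating twice shows that $\cos(|\omega|r+\phi)$ differs from
$$
\frac{|\omega|^2r^2}2-\frac{|\omega|^2}2\int_{-4}^4|r-b|\,(1+\cos(|\omega|b+\phi))\,db
$$
by an affine function, whose coefficients are $O(1+|\omega|^2)$. Taking $r=\omega\cdot x/|\omega|$ and integrating gives
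$$
f(x)=P(x)-\frac B8\int|a\cdot x-b|\,\nu(da,db),\qquad|x|\le4 .\tag{5.5}
$$
Here $P$ is a quadratic polynomial with uniformly bounded coefficients, $B$ is independent of $\tau$, and $\nu$ is a probability measure on $\{|a|\le1,\ |b|\le4\}$. Any surplus mass is placed at $(0,0)$.

Fix a smooth map $\sigma$ with bounded derivatives such that $\sigma(x)=x$ for $|x|\le3$ and $3\le|\sigma|\le4$ elsewhere. Then $f\circ\sigma=f$. Let the new mode jump at rate $1$ to the point $((a\cdot\sigma(x)-b)/8,\,0)$ of a ridge mode of weight $B$, where $(a,b)$ has law $\nu$.

By (5.1) and (5.5), $QJ^*=f-P_1\circ\sigma$ for a quadratic $P_1$ with uniformly bounded coefficients. Take $L=|v|^2/2+P_1(\sigma(x))$. Then $L+W=|v|^2/2+4G(\rho)$, and Lemma 5.2, with discount rate $2$, gives the result. $\square$

*Proof of Theorem 5.1*(iii). For each $\tau$, add a source mode that jumps, without changing $x$, into the mode of Lemma 5.5. In this source mode $W=2\lambda_0\Phi(\rho)$. Given small $T$, choose the largest $\tau$ with
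$$
\tau^{3/2}\le T/(100k).\tag{5.6}
$$
Let $\gamma$ be an $A_T$-arc from the origin of the corresponding source mode. It suffices to prove $\Delta(\gamma)\ge c\tau^4$, so assume $\Delta(\gamma)\le\tau^4$.

*Step 1: the arc stays near the axis.* We have $\rho(s,y)-\rho(s,0)\le|y|$ everywhere. Also $\varepsilon(\theta)\ge\tau/2-2\tau(1-\cos\theta)$ and $\rho(s,0)\ge s-\tau/2$. Consequently, for $s\ge4\tau$,
$$
\rho(s,y)\le\sqrt{(s-2\tau)^2+y^2}+3\tau/2\le\rho(s,0)+y^2/s .
$$

Write $\hat\gamma=(\hat s,\hat y)$ and $Z^2=\int_0^\infty e^{-\kappa t}(\hat y')^2dt$. Then $\hat s(t)\ge t/2$. For $t\le8\tau$ we have $|\hat y(t)|\le\sqrt{2t}\,Z$. For $t\ge8\tau$ we have $\hat s\ge4\tau$ and $\hat y^2/\hat s\le2\int_0^t(\hat y')^2$. Comparing $\hat\gamma$ with $(\hat s,0)$, and using that $\Phi$ is nonincreasing, we obtain
$$
\tau^4\ge\frac{Z^2}2-w_0\int_0^\infty e^{-\kappa t}\big(\rho(\hat s,\hat y)-\rho(\hat s,0)\big)^+dt
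\ge\frac{Z^2}2-w_0\big(32\tau^{3/2}Z+2Z^2\big).
$$
Thus $Z\le128w_0\tau^{3/2}+2\tau^2$. Write $\gamma=(s,y)$. Since $w_0\le10^{-5}$, Lemma 5.3 gives, for small $\tau$,
$$
|y(t)|\le\tau^2/400\quad(0\le t\le\tau),\qquad s(\tau)\ge\tau/4 .\tag{5.7}
$$

*Step 2: the transverse slope alternates.* Put $N=\lfloor1/(8\pi\sqrt\tau)\rfloor$, where $\pi$ now denotes the usual constant. The bands
$$
B_j=\tau^{3/2}\,[\,j\pi+\pi/4,\ j\pi+3\pi/4\,],\qquad0\le j<2N,
$$
lie in $[0,\tau/4]$. Let $s\in B_j$ and $|y|\le\tau^2/400$, and let $p$ attain the second maximum in (5.4). Comparison with the choice $s/\tau$ gives
$$
\frac\tau2(p-s/\tau)^2\le\frac{\tau^2}{400}+\frac{\tau^2}{100}.
$$
Hence $|p|\le1/3$ and $|p/\sqrt\tau-s/\tau^{3/2}|<0.16$. It follows that $(-1)^ju(p)\ge\tau^2/200>|y|$. Keeping this $p$ in (5.4) shows that
$$
\rho(s,y+(-1)^jw)\ge\rho(s,y)+w/2,\qquad w\ge0 .
$$
Since $\Phi'\le-1/2$ on $[-1/2,1]$, we conclude that
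$$
W(s,y+(-1)^jw)\le W(s,y)-\lambda_0w/2,\qquad0\le w\le1 .\tag{5.8}
$$

*Step 3: a polynomial cannot follow the alternation.* Put $h=\pi\tau^{3/2}/(2M)$. Let $H_j$ be the time interval of length $h$ ending when $s(t)$ first reaches the right endpoint of $B_j$. By the speed bound and (5.7), these intervals are disjoint, occur in order in $[0,\tau]$, and satisfy $s(H_j)\subset B_j$.

Between knots, $q=\ddot y-\kappa\dot y$ is a polynomial of degree at most $k-1$. The knots and sign changes of $q$ in $(0,\tau)$ therefore number at most $k(\tau/T+1)$. By (5.6), this is at most $N/2$ for small $T$. So for at least $N/2$ indices $i$, the convex hull of $H_{2i}\cup H_{2i+1}$ has neither a knot nor a sign change in its interior. One member $H_j=[t_0,t_0+h]$ of each such pair satisfies $(-1)^jq\ge0$.

On that interval, add $(-1)^jw(t)$ to $y$, where $w(t)=\mu(t-t_0)(t_0+h-t)$ and $\mu=\lambda_0/8$. Integrate by parts, and use (5.8) and $1/2\le e^{-\kappa t}\le1$. The change in cost is at most
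$$
\int_{H_j}e^{-\kappa t}\Big[-(-1)^jqw+\frac{\dot w^2}2-\frac{\lambda_0w}2\Big]dt
\le\frac{\mu^2h^3}6-\frac{\lambda_0\mu h^3}{24}=-\frac{\lambda_0^2h^3}{384}.
$$
Adding these savings gives $\Delta(\gamma)\ge cNh^3\ge c'\tau^4\ge c''T^{8/3}$. $\square$

*Remark.* Step 3 uses only the speed bound and a bound on the number of breakpoints and sign changes of $\ddot y-\kappa\dot y$ per segment. The barrier $T^{8/3}$ therefore also holds for $M$-Lipschitz segments of length $T$ that are rational functions of bounded degree, or splines of bounded degree with a bounded number of free knots. The example also shows that the exponent $1/2$ in (3.2) cannot be lowered, since a smaller one would improve Theorem 4.1(ii).

## 6. Concluding remarks.

Under (A.1)–(A.3), quadratic segments achieve the best worst case order available at any fixed degree. Further accuracy has to come from the knots. Grading them after each jump raises the order from $8/3$ to $3$ when $d\ge2$. Letting the controller choose them, in the spirit of the variable segment lengths proposed in [1], raises it to $4$.

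The lower bounds concern the supremum over initial states. Theorem 5.1(i) needs only two modes. Parts (ii) and (iii) use a separate group of modes for each scale, so they can also be read as worst case bounds over models with at most three modes and uniformly bounded derivatives. They do not exclude faster convergence at a fixed initial state.

The estimates measure only the loss from restricting the action space, and a state grid would add its own error. Boundaries and binding velocity constraints are not covered, because they obstruct the two-sided perturbations used in section 3.
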